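\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\pb}{\mathcal{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{A finite-dimensional proof of the limit theorems behind\\ general multiple tests for functional data}
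\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple tests for heteroscedastic functional data of Munko, Ditzhaus, Pauly, Smaga and Zhang rest on two results: (i) a vector of integrated Hotelling-type statistics has a joint limit under the null hypothesis, and (ii) a Gaussian parametric bootstrap reproduces this limit. We give a short, self-contained proof of both. It uses no limit theorem in a function space, no uniform consistency of the variance estimators and no perturbation bound for Moore--Penrose inverses. The point is that each integrand is bounded by a sum of squared one-sample $t$-statistics, and that these have exact Student distributions in the bootstrap. The argument also needs fewer assumptions. In particular, (ii) holds almost surely, without fourth moments and without any continuity of the curves.
\end{abstract}

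\section{Introduction}

When the observations in a factorial experiment are curves, hypotheses about the groups become hypotheses about mean functions. A common approach in functional analysis of variance is to compute a classical statistic at each time point and to integrate it. Zhang and Liang \cite{ZL} did so with the $F$-statistic for groups with a common covariance function. Munko, Ditzhaus, Pauly, Smaga and Zhang \cite{MDPSZ} allowed unequal covariance functions by integrating a Hotelling-type statistic, and they built multiple tests from several such integrals. Their main result consists of the joint null limit of the integrals and the consistency of a parametric bootstrap \cite[Theorems~3 and~4]{MDPSZ}. Their Theorems~1 and~2 are the case of one hypothesis.

The proof in \cite{MDPSZ} takes place in function spaces. For the null limit, it combines the central limit theorem in $\mathcal L_2$, uniform consistency of the sample variances and the continuity of a map on a space of matrix-valued functions. For the bootstrap, it verifies a central limit theorem for triangular arrays in a Hilbert space, which is where a fourth moment assumption enters. It then removes the bootstrap variance estimator by means of a perturbation bound for Moore--Penrose inverses and eighth inverse moments of the $\chi^2$-distribution. The tests were extended to multivariate curves in \cite{MDPS}, and related work uses similar tools. Zhu \cite{Zhu} relies on uniform consistency of a covariance estimator, and Baumeister, Pauly and Smaga \cite{BPS} justify their bootstrap by uniform consistency and weak convergence in a space of continuous functions.

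Here we prove all four theorems by looking at finitely many time points at once. Integrals of processes converge in distribution if the finite-dimensional distributions converge and the integrands are uniformly integrable. The first condition is classical multivariate statistics. For the second, we bound the point-wise statistic, whatever the hypothesis matrix, by the sum of the squared $t$-statistics of the groups. In the bootstrap, these have Student distributions that depend neither on the data nor on time, so nothing remains to be estimated. For the original data, it suffices to keep the sample variances away from zero.

The ingredients are old. The principle for integrals belongs to the theory developed by Grinblat \cite{Gri} and Cremers and Kadelka \cite{CK}; we prove the version needed here in a few lines. The bound by $t$-statistics is the projection inequality behind Scheff\'e's method \cite{Sch}, and the lower bound on the variances uses Wald's compactness argument \cite{Wald}. The exact $\chi^2$-law of the bootstrap variances already appears in \cite{MDPSZ}. Our contribution is to combine these facts into a proof, which we have not found in the literature, and to weaken the assumptions as a result.

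Section~\ref{sec:setup} describes the model and the assumptions. Sections~\ref{sec:stat}--\ref{sec:mult} state the four theorems, numbered as in \cite{MDPSZ}, and Section~\ref{sec:disc} discusses their scope. The complete proofs are in the supplement that follows the references.

\section{The Heteroscedastic Testing Problem}\label{sec:setup}

We first recall the setting of \cite{MDPSZ}. We then list its assumptions and extract the two consequences that our proof uses.

\subsection{Model and Hypotheses}

Let $\T$ be a compact interval. For $i\in\{1,\dots,k\}$, let $x_{i1},x_{i2},\dots$ be independent copies of a real process on $\T$ with mean function $\eta_i$ and finite covariance function $\gamma_i$. The $k$ sequences are independent. We observe the first $n_i\ge2$ curves of group $i$ and write
\[
n:=\sum_{i=1}^k n_i,\qquad v_{ij}:=x_{ij}-\eta_i,\qquad \bfeta:=(\eta_1,\dots,\eta_k)^\top .
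\]
Given a matrix $\bH\in\R^{r\times k}$ of any rank and a function $\bc:\T\to\R^r$, the null hypothesis is
\begin{equation}\label{eq:null}
\mathcal H_0:\ \bH\bfeta(t)=\bc(t)\quad\text{for all }t\in\T.
\end{equation}
The symbol $GP_r(\mathbf 0,\boldsymbol\Gamma)$ denotes a centered $r$-dimensional Gaussian process with covariance function $\boldsymbol\Gamma$. Two usual conventions, implicit in \cite{MDPSZ}, are in force: independent copies are coordinates of a product space, and processes are jointly measurable in $(\omega,t)$, so that Fubini's theorem applies.

\subsection{Assumptions}

\begin{ass}[Conditions of \cite{MDPSZ}]
For each $i\in\{1,\dots,k\}$:
\begin{enumerate}
\item[(A1)] The curves $x_{ij}$ are i.i.d.\ as above, with paths in $\mathcal L_2(\T)$.
\item[(A2)] $\eta_i\in\mathcal L_2(\T)$.
\item[(A3)] $\gamma_i(t,t)$ is positive and continuous in $t$.
\item[(A4)] $n_i/n\to\tau_i>0$ as $n\to\infty$.
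\item[(A5)] $\E\big[(\int_\T v_{i1}^2(t)\dt)^2\big]<\infty$.
\item[(A6)] For $j=1,2$, the outer expectation of $\sup_{|t-s|<\delta}|v_{i1}(t)v_{ij}(t)-v_{i1}(s)v_{ij}(s)|$ tends to $0$ as $\delta\to0$.
\end{enumerate}
\end{ass}

\begin{ass}[Conditions used here, besides (A1) and (A4)]
For each $i\in\{1,\dots,k\}$:
\begin{enumerate}
\item[(B1)] $\gamma_i(t,t)>0$ for all $t\in\T$, and $\int_\T\gamma_i(t,t)\dt<\infty$.
\item[(B2)] $(x_{i1}-x_{i2})^2$ has continuous paths almost surely.
\end{enumerate}
\end{ass}

\begin{rem}[Comparing the Assumptions]\label{rem:ass}
Clearly (A3) implies (B1). Also, (A6) implies (B2). Indeed, as $\delta\downarrow0$, the supremum in (A6) decreases to a limit with outer expectation zero, and this limit therefore vanishes almost surely. Thus $v_{i1}^2$, its copy $v_{i2}^2$ and $v_{i1}v_{i2}$ are almost surely continuous, and so is
\[
(x_{i1}-x_{i2})^2=v_{i1}^2-2v_{i1}v_{i2}+v_{i2}^2 .
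\]
Consequently, each theorem below implies the theorem of \cite{MDPSZ} with the same number. There, Theorems~1 and~3 assume (A1)--(A4) and (A6), and Theorems~2 and~4 assume (A1)--(A6).
\end{rem}

\section{The Integrated Hotelling Statistic}\label{sec:stat}

Let $\widehat\eta_i$ be the sample mean of group $i$, let $\widehat\bfeta:=(\widehat\eta_1,\dots,\widehat\eta_k)^\top$, and put
\begin{gather*}
\widehat\gamma_i(t,s):=\frac1{n_i-1}\sum_{j=1}^{n_i}\big(x_{ij}(t)-\widehat\eta_i(t)\big)\big(x_{ij}(s)-\widehat\eta_i(s)\big),\\
\widehat\bS:=\mathrm{diag}\Big(\frac n{n_1}\widehat\gamma_1,\dots,\frac n{n_k}\widehat\gamma_k\Big),\qquad
\bS:=\mathrm{diag}\Big(\frac{\gamma_1}{\tau_1},\dots,\frac{\gamma_k}{\tau_k}\Big).
\end{gather*}
With $^+$ denoting the Moore--Penrose inverse, the globalizing point-wise Hotelling's $T^2$-statistic of \cite{MDPSZ} is
\[
T_n(\bH,\bc):=\int_\T n\big(\bH\widehat\bfeta(t)-\bc(t)\big)^\top\big(\bH\widehat\bS(t,t)\bH^\top\big)^+\big(\bH\widehat\bfeta(t)-\bc(t)\big)\dt .
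\]
It takes values in $[0,\infty]$; that it is finite with probability tending to one is part of the next assertion. To describe the limit, define
\[
L(\bH,\bz):=\int_\T\bz(t)^\top\big(\bH\bS(t,t)\bH^\top\big)^+\bz(t)\dt ,
\]
and from now on let $\bz\sim GP_r(\mathbf 0,\bH\bS\bH^\top)$.

\begin{theo}\label{th1}
If (A1), (A4), (B1), (B2) and \eqref{eq:null} hold, then $T_n(\bH,\bc)\xrightarrow{d}L(\bH,\bz)$ as $n\to\infty$.
\end{theo}

\section{Parametric Bootstrap}\label{sec:boot}

The law of $L(\bH,\bz)$ involves the unknown functions $\gamma_i$ and is approximated in \cite{MDPSZ} by resampling. Given the data, draw independent curves
\[
x_{ij}^\pb\sim GP_1(0,\widehat\gamma_i),\qquad i\in\{1,\dots,k\},\ j\in\{1,\dots,n_i\}.
\]
Compute $\widehat\bfeta^\pb$, $\widehat\gamma_i^\pb$ and $\widehat\bS^\pb$ from these curves, and set
\[
T_n^\pb(\bH):=\int_\T n\big(\bH\widehat\bfeta^\pb(t)\big)^\top\big(\bH\widehat\bS^\pb(t,t)\bH^\top\big)^+\bH\widehat\bfeta^\pb(t)\dt .
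\]
We write $\xrightarrow{d^*}$ for weak convergence of the conditional laws given the data.

\begin{theo}\label{th2}
If (A1), (A4) and (B1) hold, then $T_n^\pb(\bH)\xrightarrow{d^*}L(\bH,\bz)$ as $n\to\infty$ for almost every realization of the data, whether or not \eqref{eq:null} is true.
\end{theo}

This almost sure statement implies the conditional convergence in probability established in \cite{MDPSZ}.

\begin{rem}[Measurable Versions]
The Gaussian processes above have jointly measurable versions. Let $g_1,g_2,\dots$ be independent standard normal variables, independent of the data. For a bootstrap curve, take $(n_i-1)^{-1/2}\sum_{m\le n_i}g_m(x_{im}-\widehat\eta_i)$. For the limit, joint measurability of $v_{i1}$ makes the closed span of the variables $v_{i1}(t)$ in $\mathcal L_2(\P)$ separable. If $(e_m)$ is an orthonormal basis of it, then $\sum_m g_m\E[v_{i1}(t)e_m]$, set to $0$ where it diverges, is a measurable $GP_1(0,\gamma_i)$. The process $\bz$ is a linear image of $k$ independent processes of this kind.
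\end{rem}

\section{General Multiple Tests}\label{sec:mult}

For the multiple testing problem, split $\bH=[\bH_1^\top,\dots,\bH_R^\top]^\top$ into blocks of rows. Split $\bc=(\bc_\ell)_{\ell\le R}$ and $\bz=(\bz_\ell)_{\ell\le R}$ in the same way. The local hypotheses are $\bH_\ell\bfeta=\bc_\ell$, and their simultaneous critical values are based on the following joint limits.

\begin{theo}\label{th3}
If (A1), (A4), (B1), (B2) and \eqref{eq:null} hold, then, as $n\to\infty$,
\[
\big(T_n(\bH_\ell,\bc_\ell)\big)_{\ell\le R}\xrightarrow{d}\big(L(\bH_\ell,\bz_\ell)\big)_{\ell\le R}.
\]
\end{theo}

\begin{theo}\label{th4}
If (A1), (A4) and (B1) hold, then for almost every realization of the data, as $n\to\infty$,
\[
\big(T_n^\pb(\bH_\ell)\big)_{\ell\le R}\xrightarrow{d^*}\big(L(\bH_\ell,\bz_\ell)\big)_{\ell\le R}.
\]
\end{theo}

Theorems~\ref{th1} and~\ref{th2} are the case $R=1$, so only Theorems~\ref{th3} and~\ref{th4} need a proof.

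\section{Discussion and Outlook}\label{sec:disc}

Regularity of the curves enters our argument only once, to prevent very small sample variances. The bootstrap needs no such condition, because Gaussian sampling fixes the law of each $t$-statistic.

For the original statistic, (B2) or (A6) cannot simply be deleted. Take $k=1$, $\bH=1$, $\bc=0$ and $\T=[0,1]$. Let $\varepsilon_{jm}$ be uniform random signs and $g_j$ standard normal variables, all independent. Put $x_{1j}(0):=g_j$ and
\[
x_{1j}(t):=\frac{\varepsilon_{jm}+2^{-m}g_j}{\sqrt{1+4^{-m}}}\qquad\text{for }t\in(2^{-m},2^{1-m}],\ m\ge1 .
\]
Then $\gamma_1(t,t)=1$, and (A1)--(A5) and \eqref{eq:null} hold. Fix $n\ge2$, and let $\bar g$ and $s^2$ be the sample mean and variance of $g_1,\dots,g_n$. Almost surely, $\varepsilon_{1m}=\dots=\varepsilon_{nm}=1$ for infinitely many $m$. Each such interval contributes $2^{-m}n(2^m+\bar g)^2/s^2$ to the statistic, so $T_n(1,0)=\infty$ almost surely. The bootstrap statistic still converges, by Theorem~\ref{th2}.

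The proofs apply unchanged if $\T$ is a compact metric space with a finite Borel measure, which covers data on surfaces. They give no rate of convergence. They also do not apply to suprema of point-wise statistics, for which finite-dimensional convergence and uniform integrability are not enough.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Auxiliary Lemmas}

The first lemma is the classical passage from finite-dimensional distributions to integrals; compare \cite{CK,Gri}.

\begin{lemma}\label{lem:int}
Let $F,F_1,F_2,\dots$ be jointly measurable real processes on $\T$ such that
\begin{enumerate}
\item[(i)] $(F_n(t_1),\dots,F_n(t_m))\xrightarrow{d}(F(t_1),\dots,F(t_m))$ for every $m$ and almost every $(t_1,\dots,t_m)\in\T^m$;
\item[(ii)] $(F_n(t))_n$ is uniformly integrable for each $t$, and $\int_\T\sup_n\E|F_n(t)|\dt<\infty$.
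\end{enumerate}
Then $\int_\T F_n\dt\xrightarrow{d}\int_\T F\dt$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $\E|F(t)|\le\sup_n\E|F_n(t)|$ for almost every $t$, so all the integrals exist almost surely. Let $\varphi_M(x):=\max\{-M,\min\{x,M\}\}$. For every $m$, Fubini's theorem, (i) and bounded convergence give
\[
\E\Big[\Big(\int_\T\varphi_M(F_n)\dt\Big)^m\Big]
=\int_{\T^m}\E\Big[\prod_{p=1}^m\varphi_M(F_n(t_p))\Big]\,\mathrm dt_1\cdots\mathrm dt_m
\longrightarrow\E\Big[\Big(\int_\T\varphi_M(F)\dt\Big)^m\Big].
\]
For fixed $M$ these integrals lie in a fixed compact interval, on which polynomials are dense in the continuous functions. Hence $\int_\T\varphi_M(F_n)\dt\xrightarrow{d}\int_\T\varphi_M(F)\dt$. As $M\to\infty$, the right side tends to $\int_\T F\dt$ almost surely, while (ii) and dominated convergence give
\[
\sup_n\E\Big|\int_\T F_n\dt-\int_\T\varphi_M(F_n)\dt\Big|\le\int_\T\sup_n\E\big[(|F_n(t)|-M)_+\big]\dt\longrightarrow0 .
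\]
Thus $\E h(\int_\T F_n\dt)\to\E h(\int_\T F\dt)$ for every bounded Lipschitz function $h$.
\end{proof}

The second lemma contains all the linear algebra. For a matrix $\bG$ with $k$ columns, $\by\in\R^k$ and $\bD=\mathrm{diag}(d_1,\dots,d_k)$ with $d_i\ge0$, consider the Borel function
\[
Q_\bG(\by,\bD):=(\bG\by)^\top(\bG\bD\bG^\top)^+\bG\by .
\]
Throughout, $0/0:=0$.

\begin{lemma}\label{lem:Q}
The function $Q_\bG$ is continuous wherever all $d_i>0$. If $y_i=0$ whenever $d_i=0$, then
\[
0\le Q_\bG(\by,\bD)\le\sum_{i=1}^k y_i^2/d_i .
\]
\end{lemma}

\begin{proof}
If all $d_i>0$, the symmetric matrix $\bG\bD\bG^\top$ has kernel $\ker\bG^\top$, which does not depend on $\bD$. Its Moore--Penrose inverse is zero on this kernel and is the ordinary inverse on the orthogonal complement. This proves continuity. For the inequality, let $u_i:=y_i/\sqrt{d_i}$ and $\bB:=\bG\bD^{1/2}$. Then $\bG\by=\bB\bu$, so $Q_\bG(\by,\bD)=\bu^\top\bB^\top(\bB\bB^\top)^+\bB\bu$, and $\bB^\top(\bB\bB^\top)^+\bB=\bB^+\bB$ is an orthogonal projection.
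\end{proof}

The third lemma, proved by Wald's argument \cite{Wald}, is needed only for the original statistic.

\begin{lemma}\label{lem:var}
Under (A1), (A4), (B1) and (B2), there are a constant $\kappa>0$ and events $\Omega_n$ with $\P(\Omega_n)\to1$ on which $\widehat\gamma_i(t,t)\ge\kappa$ for all $i$ and all $t\in\T$.
\end{lemma}

\begin{proof}
It suffices to treat one group $i$. The processes $w_j:=(x_{i,2j-1}-x_{i,2j})^2/2$ are i.i.d.\ and almost surely continuous, with $\E w_j(t)=\gamma_i(t,t)\in(0,\infty)$. By monotone convergence, each $t$ has an open neighborhood $U$ in $\T$ with $\mu_U:=\E[\inf_Uw_1]\in(0,\infty)$. Finitely many of these cover $\T$. For each of them, the inequality $(a-c)^2+(b-c)^2\ge(a-b)^2/2$ and the law of large numbers give
\[
\inf_{t\in U}\widehat\gamma_i(t,t)\ge\frac1{n_i-1}\sum_{j\le n_i/2}\inf_Uw_j\xrightarrow{P}\frac{\mu_U}2 .
\]
Take $\kappa$ to be the smallest of the finitely many numbers $\mu_U/4$.
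\end{proof}

\section{Proofs}

Both proofs use the Cram\'er--Wold device. Fix real numbers $a_1,\dots,a_R$ with $\sum_\ell|a_\ell|\le1$, and put
\[
Q:=\sum_{\ell=1}^Ra_\ell Q_{\bH_\ell},\qquad
F(t):=\sum_{\ell=1}^Ra_\ell\,\bz_\ell(t)^\top\big(\bH_\ell\bS(t,t)\bH_\ell^\top\big)^+\bz_\ell(t).
\]
Then $\int_\T F\dt=\sum_\ell a_\ell L(\bH_\ell,\bz_\ell)$. The process $F$ has the same finite-dimensional distributions as $Q(\by(t),\bS(t,t))$, where $\by\sim GP_k(\mathbf 0,\bS)$. By (B1) and Lemma~\ref{lem:Q}, the function $Q$ is continuous at every point whose second argument is $\bS(t,t)$. It remains to check the two conditions of Lemma~\ref{lem:int}.

\begin{proof}[\textbf{Proof of Theorem~\ref{th3}}]
Take $\kappa$ and $\Omega_n$ from Lemma~\ref{lem:var}, and set
\[
\by_n:=\sqrt n\,(\widehat\bfeta-\bfeta),\qquad F_n(t):=\mathbf 1_{\Omega_n}\,Q\big(\by_n(t),\widehat\bS(t,t)\big).
\]

\emph{Condition (i).} By the multivariate central limit theorem, the finite-dimensional distributions of $\by_n$ converge to those of $\by$. By the law of large numbers, $\widehat\bS(t,t)\xrightarrow{P}\bS(t,t)$ for each $t$. Since $\P(\Omega_n)\to1$, Slutsky's lemma and the continuity of $Q$ give (i).

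\emph{Condition (ii).} Lemma~\ref{lem:Q} yields
\[
|F_n(t)|\le\frac1\kappa\sum_{i=1}^kn_i\big(\widehat\eta_i(t)-\eta_i(t)\big)^2 .
\]
The $i$th summand has mean $\gamma_i(t,t)$ for every $n$, and it converges in distribution to $\gamma_i(t,t)\chi_1^2$, which has the same mean. Nonnegative integrable variables are uniformly integrable if they converge in distribution and their means converge to the finite mean of the limit \cite[Theorem~3.6]{Bil}. Hence $(F_n(t))_n$ is uniformly integrable. Moreover, $\E|F_n(t)|\le\kappa^{-1}\sum_i\gamma_i(t,t)$, which is integrable by (B1).

Lemma~\ref{lem:int} now gives $\int_\T F_n\dt\xrightarrow{d}\int_\T F\dt$. Under \eqref{eq:null}, the integrand of $T_n(\bH_\ell,\bc_\ell)$ is $Q_{\bH_\ell}(\by_n(t),\widehat\bS(t,t))$. So, almost surely on $\Omega_n$, these statistics are finite by the bound above, and $\int_\T F_n\dt=\sum_\ell a_\ell T_n(\bH_\ell,\bc_\ell)$. As $\P(\Omega_n)\to1$, the theorem follows.
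\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th4}}]
For each $(t,s)$, the strong law of large numbers gives $\widehat\bS(t,s)\to\bS(t,s)$ almost surely. By Fubini's theorem, almost every realization of the data therefore satisfies
\begin{equation}\label{eq:good}
\widehat\bS(t,s)\to\bS(t,s)\ \text{ for almost every }(t,s),\qquad
\widehat\bS(t,t)\to\bS(t,t)\ \text{ for almost every }t .
\end{equation}
The exceptional set does not depend on $a_1,\dots,a_R$. Fix a realization satisfying \eqref{eq:good}; all laws and expectations below are conditional on it. Discard finitely many $n$, so that all $n_i\ge6$, and set
\[
\by_n:=\sqrt n\,\widehat\bfeta^\pb,\qquad F_n(t):=Q\big(\by_n(t),\widehat\bS^\pb(t,t)\big).
\]

\emph{Condition (i).} The process $\by_n$ is exactly $GP_k(\mathbf 0,\widehat\bS)$, and $\widehat\gamma_i^\pb(t,t)$ is distributed as $\widehat\gamma_i(t,t)\chi^2_{n_i-1}/(n_i-1)$. For almost every $(t_1,\dots,t_m)$, \eqref{eq:good} gives $\widehat\bS(t_p,t_q)\to\bS(t_p,t_q)$ for all $p,q\le m$. Hence $(\by_n(t_p))_{p\le m}\xrightarrow{d}(\by(t_p))_{p\le m}$ and $\widehat\bS^\pb(t_p,t_p)\xrightarrow{P}\bS(t_p,t_p)$. Slutsky's lemma and the continuity of $Q$ give (i).

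\emph{Condition (ii).} Fix $t$, and let $S_i:=\sqrt{n_i}\,\widehat\eta_i^\pb(t)/\widehat\gamma_i^\pb(t,t)^{1/2}$. If $\widehat\gamma_i(t,t)=0$, numerator and denominator vanish almost surely, and $S_i=0$. Otherwise $S_i$ is the $t$-statistic of a centered normal sample. It then has Student's distribution with $\nu=n_i-1\ge5$ degrees of freedom, so
\[
\E[S_i^4]=\frac{3\nu^2}{(\nu-2)(\nu-4)}\le25 .
\]
By Lemma~\ref{lem:Q}, $|F_n(t)|\le\sum_iS_i^2$ almost surely. Thus $\E[F_n(t)^2]\le25k^2$ for all $n$ and $t$, which implies (ii).

The same bound shows that each $T_n^\pb(\bH_\ell)$ is almost surely finite. Lemma~\ref{lem:int} therefore gives
\[
\sum_{\ell=1}^Ra_\ell T_n^\pb(\bH_\ell)=\int_\T F_n\dt\xrightarrow{d}\int_\T F\dt=\sum_{\ell=1}^Ra_\ell L(\bH_\ell,\bz_\ell)
\]
for the fixed realization, and the theorem follows.
\end{proof}

\end{document}
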